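\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PIF}{\mathit{PIF}}
\newcommand{\LIF}{\mathit{LIF}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Power and Level Influence Functions of All Orders for a Composite Hypothesis Test under Independent Non-Homogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power and level influence functions of a test are limits of derivatives of its rejection probability. For the density power divergence tests of composite hypotheses, Ghosh and Basu (2018, arXiv:1810.00552) computed them by differentiating the limiting power instead. We expand the exact rejection probability, together with its derivatives in the individual contamination proportions, uniformly over the contaminating distributions. After a correction of the drift, their formula holds in every smooth model if and only if the hypothesis imposes at least two restrictions. Under a Cram\'er type condition we obtain the influence functions of all orders with error $O(n^{-1/2})$. We also obtain the leading term, of order $1/n$, of the effect of a single outlier on the level. Closed forms are given for fixed-carrier linear regression.

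\medskip\noindent\textit{Keywords:} Power Influence Function, Level Influence Function, Density Power Divergence, Edgeworth Expansion, Linear Regression.
\end{abstract}

\section{Introduction and Background}

A test is robust if a few bad observations change its level and power only slightly. We study this change for independent but non-homogeneous (INH) observations $Y_1,\dots,Y_n$, modelled by densities $f_i(\cdot;\theta)$ with a common parameter $\theta$. Regression with fixed carriers is the standard example. Ghosh and Basu (2013, 2018a) built estimators and tests for this set-up from the density power divergence (DPD) of Basu et al.\ (1998),
\[
d_\tau(f_1,f_2)=\int\Big[f_2^{1+\tau}-\Big(1+\frac1\tau\Big)f_2^\tau f_1+\frac1\tau f_1^{1+\tau}\Big]\quad(\tau>0),
\qquad d_0(f_1,f_2)=\int f_1\log\frac{f_1}{f_2}.
\]

Let $P_n(\epsilon)$ be the rejection probability of such a test at a contiguous alternative, when a proportion $\epsilon/\sqrt n$ of the data is contaminated. For composite hypotheses, Ghosh and Basu (2018b, Theorems 3.1 and 3.3) gave formulas for $\lim_nP_n(\epsilon)$ and for the power and level influence functions (PIF and LIF). These functions are defined there as $\lim_nP_n'(0)$, but are computed as the derivative of $\lim_nP_n(\epsilon)$. The first quantity measures the effect of \emph{one} outlier, and the second that of about $\epsilon\sqrt n$ outliers. A weak limit theorem does not connect the two.

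Differentiating the limit is the usual practice; see Heritier and Ronchetti (1994), Ghosh et al.\ (2016) and, recently, Pyne (2026). First order results over full contamination neighborhoods go back at least to Rieder (1978). The work closest to our question concerns one-dimensional problems. Field and Ronchetti (1985) introduced a finite-sample influence function for tail areas. V\'i\v{s}ek (1983, 1986) studied Edgeworth approximations and the sensitivity to the contamination level of most powerful robust tests. Ruckdeschel (2010) expanded the risk of location M-estimators on shrinking neighborhoods.

In this paper we determine when the limit and the derivative can be interchanged for a null hypothesis with $r$ restrictions.
\begin{itemize}
\item The first derivative can always be interchanged if $r\ge2$. For $r=1$ a non-lattice condition suffices, and without it the LIF may not exist.
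\item Under a Cram\'er type condition all derivatives can be interchanged. Without it this fails for every order $k\ge2$ and every $r$.
\item The limiting formula for the LIF is identically zero, also for the likelihood ratio test (LRT). Under the Cram\'er type condition we find the leading term of the finite-sample LIF, which does separate robust from non-robust tests.
\end{itemize}
These results come from one expansion, which allows a different contamination for each observation and an estimated critical value. It also corrects the drift in the limit theorem of Ghosh and Basu (2018b). The price is that we assume more derivatives and moments than a weak limit requires; the assumptions hold in normal regression with bounded carriers.

Two classical ideas enter the proof. The polynomial approximation of the statistic follows Bhattacharya and Ghosh (1978) and Chandra and Ghosh (1979). The use of curvature in place of Cram\'er's condition, with the exponent $r/(r+1)$, is due to Esseen (1945) for the norm of a sum; see Ulyanov and Zubov (2009) for multinomial divergence statistics.

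Section 2 describes the test and the assumptions. Section 3 contains the main results, and Section 4 applies them to linear regression. Section 5 gives the counterexamples and Section 6 concludes. Appendix A collects some notation and three standard inequalities.

\section{The DPD based Test under the INH Set-up}

Let $\Theta\subset\mathbb R^p$ be compact and convex. We test $H_0:\theta\in\Theta_0=\{\theta\in\Theta:\upsilon(\theta)=0_r\}$, where $\upsilon$ is smooth, that is, infinitely differentiable. Fix $\theta_0\in\Theta_0$ in the interior of $\Theta$, at which the $p\times r$ matrix $\Upsilon=\nabla\upsilon(\theta_0)$ has rank $r\ge1$. The densities may depend on $n$. We write $F_{i,\theta}$ for their distributions and $E_0$ for expectation under $\theta_0$. For $\tau,\gamma\ge0$ put
\[
V_i(y;\theta)=\frac1{1+\tau}\int f_i(\cdot;\theta)^{1+\tau}-\frac1\tau f_i(y;\theta)^\tau,\qquad
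\bar d_\gamma(\theta,\theta')=\frac1n\sum_{i=1}^nd_\gamma\big(f_i(\cdot;\theta),f_i(\cdot;\theta')\big),
\]
with $V_i=-\log f_i$ if $\tau=0$. The minimum DPD estimator $\hat\theta$ and its restricted version $\tilde\theta$ are measurable minimizers of $\bar V(\theta)=n^{-1}\sum_iV_i(Y_i;\theta)$ over $\Theta$ and $\Theta_0$. The test rejects when
\begin{equation}\label{test}
S_\gamma=2n\,\bar d_\gamma(\hat\theta,\tilde\theta)>s_n(\tilde\theta).
\end{equation}
A constant function $s_n$ gives the test of Ghosh and Basu (2018b). A general $s_n$ lets the critical value be estimated. Put $s=s_n(\theta_0)$, $\psi_i=-\nabla V_i(\cdot;\theta_0)$ and
\[
J=E_0\nabla^2\bar V(\theta_0),\qquad \Omega=\frac1n\sum_iE_0\psi_i\psi_i^T,\qquad A=\nabla_\theta^2\,\bar d_\gamma(\theta,\theta_0)\big|_{\theta=\theta_0}.
\]
These quantities need not converge. All bounds in the following assumptions are uniform in $i$ and in large $n$.
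\begin{itemize}
\item[(B1)] $V_i(y;\cdot)$ is smooth. The envelopes $M_{ij}(y)=\sup_{\theta\in\Theta}\|\nabla^jV_i(y;\theta)\|$ satisfy $\int M_{ij}^q\,dF_{i,\theta}\le K_{jq}<\infty$ for all $j,q\ge1$ and $\theta\in\Theta$.
\item[(B2)] $\int\{f_i(\cdot;\theta)^{1/2}-f_i(\cdot;\theta_0)^{1/2}\}^2\le C|\theta-\theta_0|^2$.
\item[(B3)] $\bar d_\gamma$ and $s_n$ are smooth in fixed neighborhoods of $(\theta_0,\theta_0)$ and $\theta_0$, where they and their derivatives of each order are bounded. The number $s$ and the eigenvalues of $J,\Omega,A$ exceed a positive constant.
\item[(B4)] For each $c>0$, $\inf_{|\theta-\theta_0|\ge c}\bar d_\tau(\theta_0,\theta)$ is bounded away from zero.
\end{itemize}
Let $\mathcal H$ be the class of all $n$-tuples $H=(H_1,\dots,H_n)$ of distributions with $\int M_{ij}^q\,dH_i\le K_{jq}$ for all $i,j,q$. If the envelopes are bounded, as is typical for $\tau>0$, we take $K_{jq}$ so large that $\mathcal H$ contains \emph{every} $H$.

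Define
\[
R=J^{-1}\Upsilon(\Upsilon^TJ^{-1}\Upsilon)^{-1},\quad B=(R^TAR)^{1/2}\Upsilon^TJ^{-1},\quad z_i=B\psi_i,\quad \Sigma=B\Omega B^T.
\]
The $r\times r$ matrix $\Sigma$ is bounded and has a bounded inverse. For an integer $N\ge3$, let $v_i(y)$ list the entries of $\nabla^jV_i(y;\theta_0)-E_0\nabla^jV_i(Y_i;\theta_0)$ for $1\le j\le N$. Put $X_i=(z_i,v_i)$ and $W=n^{-1/2}\sum_iX_i(Y_i)$, and let $Z$ be the first block of $W$. Vectors $w=(z,v)$ and $\xi=(\xi_1,\xi_2)$ are split in the same way.

The following non-lattice and Cram\'er type conditions are assumed only where stated.
\begin{itemize}
\item[(NL)] For each $c\in(0,1)$, $\ \limsup_n\sup_{c\le|\xi_1|\le1/c}\ n^{-1}\sum_i|E_0e^{\ii\xi_1^Tz_i}|<1$.
\item[(CR)] For each $N$ there is $c>0$ such that, for large $n$, we have $n^{-1}\sum_i|E_0e^{\ii\xi^TX_i}|\le1-c$ whenever $|\xi_1|\ge1/c$ and $|\xi_2|\le c|\xi_1|$.
\end{itemize}
Condition (CR) concerns only a narrow cone, so it permits linear dependence among the entries of $X_i$.

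\section{Power and Level Influence Functions of All Orders}

Let $\theta_n=\theta_0+\Delta/\sqrt n$ and $F_i=F_{i,\theta_n}$. Suppose that the $Y_i$ are independent with distributions
\begin{equation}\label{G}
G_i=\Big(1-\frac{\epsilon_i}{\sqrt n}\Big)F_i+\frac{\epsilon_i}{\sqrt n}H_i ,
\end{equation}
and let $P_n=P_n(\epsilon_1,\dots,\epsilon_n)$ be the exact probability of \eqref{test}. For a set $I=\{i_1,\dots,i_k\}$ of $k\ge0$ distinct indices, put $\partial_I=n^k\,\partial^k/\partial\epsilon_{i_1}\cdots\partial\epsilon_{i_k}$. For every bounded statistic $g$,
\begin{equation}\label{diff}
\partial_I\,Eg=n^{k/2}\int g\ \prod_{i\in I}d(H_i-F_i)\prod_{i\notin I}dG_i .
\end{equation}
Thus $\partial_IP_n$ is the rescaled joint effect of contaminating the observations in $I$.

To define the approximation, let $\mathcal W$ be a centered normal vector with covariance $\Sigma^W=E_0WW^T$. Its first block is $\mathcal Z\sim N_r(0,\Sigma)$. With the cubic polynomial $Q_1$ of Appendix A, put
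\begin{align*}
\Pi(z)&=P(|\mathcal Z+z|^2>s),\\
\lambda(w)&=\frac1{6n}\sum_iE_0\nabla^3\Pi(z)[z_i,z_i,z_i]
+\frac{\partial}{\partial x}E\big[Q_1(\mathcal W+w)\,1\{|\mathcal Z+z|^2\le x\}\big]\Big|_{x=s}.
\end{align*}
The conditional mean of $Q_1(\mathcal W+w)$ given $\mathcal Z$ is a polynomial in $(\mathcal Z,w)$ with bounded coefficients. Polar coordinates then show that each derivative of $\Pi$ and $\lambda$ in $(w,s)$ is bounded, uniformly in $n$, on compact subsets of $\{s>0\}$. Finally, let $\bar w=(\bar z,\bar v)=EW$ and $\Gamma=n^{-1}\sum_i\int z_iz_i^T\,dG_i$, both affine in the $\epsilon_i$, and set
\begin{equation}\label{Pstar}
P_n^*=\Pi(\bar z)+\tfrac12\tr\{(\Gamma-\Sigma)\nabla^2\Pi(\bar z)\}+n^{-1/2}\lambda(\bar w).
\end{equation}

\begin{theorem}\label{main}
Assume (B1)--(B4), and fix $K>0$, $\eta>0$ and an integer $k\ge0$. The following hold uniformly in $|\Delta|\le K$, $\epsilon_1,\dots,\epsilon_n\in[0,K]$, $H\in\mathcal H$ and sets $I$ of size $k$.
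\begin{itemize}
\item[(i)] If $k\le1$, then $\partial_I(P_n-P_n^*)=O(n^{(k-1)/2})$. Under (NL) this improves to $o(n^{(k-1)/2})$.
\item[(ii)] $\partial_I(P_n-P_n^*)=O(n^{k/2-r/(r+1)+\eta})$.
\item[(iii)] Under (CR), $\partial_I(P_n-P_n^*)=O(n^{-1+\eta})$.
\end{itemize}
Moreover, with $\delta=BJ\Delta$ and $b_i=\int z_i\,dH_i$,
\begin{equation}\label{lead}
\partial_IP_n^*=\nabla^k\Pi\Big(\delta+\frac1n\sum_i\epsilon_ib_i\Big)[b_{i_1},\dots,b_{i_k}]+O(n^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
We approximate the statistic by a polynomial (Step 1) and expand a smoothed test (Step 2). Steps 3--5 bound the smoothing error, and Step 6 passes this bound through \eqref{diff}.

Call a quantity \emph{negligible} if it is uniformly $O(n^{-a})$ for every $a$. Let $\mathcal G$ consist of the product laws obtained from \eqref{G} by replacing at most $k$ of the factors $G_i$ by $H_i$.

Suppose that $u_i$ has bounded second moments under $F_{i,\theta_0}$, $F_i$ and $H_i$. By (B2) and the Cauchy--Schwarz inequality, the laws \eqref{G} satisfy
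\begin{equation}\label{mom}
\int u_i\,dG_i=E_0u_i+O(n^{-1/2}).
\end{equation}
After averaging over $i$, the same holds for every law in $\mathcal G$. Hence, by inequality (I1) of Appendix A, all moments of $W$ are bounded over $\mathcal G$.

The point $\theta$ minimizes the $F_{i,\theta}$-mean of $V_i(Y_i;\cdot)-V_i(Y_i;\theta)$. Therefore $E_0\psi_i=0$ and $\int\nabla V_i(\cdot;\theta_n)\,dF_i=0$. Expanding the last identity about $\theta_0$ and using \eqref{mom} gives
\[
\bar z=\delta+\frac1n\sum_i\epsilon_ib_i+O(n^{-1/2}),\qquad \partial_{\{i\}}\bar z=b_i+O(n^{-1/2}).
\]
Also $\bar w$ and $\partial_{\{i\}}\bar w$ are bounded, while $\Gamma-\Sigma$ and $\partial_{\{i\}}\Gamma$ are $O(n^{-1/2})$. This proves \eqref{lead}.

\step{Step 1: Polynomial approximation.}
Fix $a\ge1$ and $N>2a+1$. We show that there is a polynomial
\[
T(w)=|z|^2+n^{-1/2}Q(w),\qquad Q=Q_1+n^{-1/2}Q_2,
\]
where $Q_1,Q_2$ have bounded degrees and coefficients and do not depend on the law in $\mathcal G$, such that
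\begin{equation}\label{poly}
P\big(|S_\gamma-s_n(\tilde\theta)+s-T(W)|>n^{-a}\big)\ \text{ is negligible over }\mathcal G.
\end{equation}
All statements in this step hold outside an event of negligible probability.

By (I1), the averages $n^{-1}\sum_iM_{ij}(Y_i)$, $j\le N+1$, are bounded. So $\bar V(\theta)-\bar V(\theta_0)$ has a bounded Lipschitz constant. Its mean is $\bar d_\tau(\theta_0,\theta)/(1+\tau)+O(n^{-1/2})$. Applying (I1) on a finite net, and then (B4), places $\hat\theta$ and $\tilde\theta$ in any prescribed neighborhood of $\theta_0$.

Now use the local coordinates of Appendix A, in which $\Theta_0$ is $\{\Upsilon^T(\theta-\theta_0)=0\}$. Put $\hat h=\sqrt n(\hat\theta-\theta_0)$, $\tilde h=\sqrt n(\tilde\theta-\theta_0)$ and $U=-\sqrt n\,\nabla\bar V(\theta_0)$. Near $\theta_0$ we have $\nabla^2\bar V\ge J/2$, and at both estimators $\bar V\le\bar V(\theta_0)$. Hence $|\hat h|+|\tilde h|\le C|W|$. Taylor's formula gives
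\[
\sqrt n\,\nabla\bar V(\theta_0+h/\sqrt n)=-U+Jh+n^{-1/2}\mathfrak q(h,W)+O(n^{-(N-1)/2}|h|^N),
\]
where $\mathfrak q$ is a polynomial with bounded coefficients. The matrix $\tilde J=J^{-1}-R\Upsilon^TJ^{-1}$ satisfies $\tilde J\Upsilon=0$ and $\tilde JJ\tilde h=\tilde h$. Up to the remainder above, the two estimating equations therefore yield
\[
\hat h=J^{-1}U-n^{-1/2}J^{-1}\mathfrak q(\hat h,W),\qquad
\tilde h=\tilde JU-n^{-1/2}\tilde J\mathfrak q(\tilde h,W).
\]
Substitute each equation into itself $N$ times, and insert the results into the Taylor expansions of $2n\bar d_\gamma$ and $s_n$. We obtain a polynomial in $W$ with remainder $O(n^{-(N-1)/2}(1+|W|)^C)$. Since $\bar d_\gamma$ is non-negative and vanishes on the diagonal, the quadratic part of $S_\gamma$ is $(\hat h-\tilde h)^TA(\hat h-\tilde h)$. The leading term is thus $|BU|^2=|Z|^2$, and the next is $n^{-1/2}Q_1(W)$. This proves \eqref{poly}.

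From now on $L=n^{\eta'}$, where $\eta'>0$ is as small as needed. Exponents $C$ in $L^C$ do not depend on $\eta'$. In particular, $n^{-1/2}Q$ and all its derivatives tend to zero uniformly on $|w|\le3L$.

\step{Step 2: The smoothed test.}
Let $\kappa$ be an even Schwartz function whose Fourier transform is non-negative, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\int\kappa=1$ and all higher moments of $\kappa$ vanish. Put
\[
\kappa_L(x)=L\kappa(Lx),\qquad \chi(x)=\int_{-\infty}^x\kappa,\qquad g_x(w)=\chi\big(L\{T(w)-x\}\big).
\]
Let $P_n^*(x)$ be \eqref{Pstar} with the threshold $s$ replaced by $x$. We claim that, under \eqref{G},
\begin{equation}\label{smooth}
\partial_I\,Eg_x(W)=\partial_IP_n^*(x)+O(L^C/n),\qquad s/2\le x\le2s.
\end{equation}

Let $g^*(w)=g_x(w)\omega_1(w/L)$, where $\omega_1$ is smooth, equals one on the unit ball and vanishes outside the ball of radius two. By \eqref{diff} and the moment bounds, replacing $g_x$ by $g^*$ has a negligible effect. The $j$-th derivatives of $g^*$ are $O(L^{2j})$. Hence its Fourier transform satisfies $|\hat g^*(\xi)|\le C_jL^C\min\{1,(L^2/|\xi|)^j\}$ for all $j$, with $C$ independent of $j$.

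Write $\varphi_i(\xi)=E\exp(\ii\xi^TX_i/\sqrt n)$, $\Gamma^W=n^{-1}\sum_iEX_iX_i^T$ and $\mathcal K(\xi)=n^{-1}\sum_iE_0(\xi^TX_i)^3$. For $|\xi|\le L^3$, Taylor's formula and \eqref{mom} give $\varphi_i=1+O(L^C/n)$ and
\begin{align*}
\sum_{i\notin I}\log\varphi_i&=\ii\xi^T\bar w-\tfrac12\xi^T\Gamma^W\xi-\frac{\ii\mathcal K(\xi)}{6\sqrt n}+O(L^C/n),\\
\partial_{\{i\}}\varphi_i&=\partial_{\{i\}}\big(\ii\xi^T\bar w-\tfrac12\xi^T\Gamma^W\xi\big)+O(L^C/n).
\end{align*}
Both $\Gamma^W-\Sigma^W$ and $\partial_{\{i\}}\Gamma^W$ are $O(n^{-1/2})$. Multiplying out, we get
\[
\partial_I\prod_i\varphi_i=\partial_I\Big[e^{\ii\xi^T\bar w-\xi^T\Sigma^W\xi/2}\Big\{1-\tfrac12\xi^T(\Gamma^W-\Sigma^W)\xi-\frac{\ii\mathcal K(\xi)}{6\sqrt n}\Big\}\Big]+O(L^C/n).
\]
For $|\xi|>L^3$ both derivatives are $O(n^{k/2}|\xi|^{k+3})$, so their integrals against $\hat g^*$ over this range are negligible. Fourier inversion, followed by removal of the cut-off, gives
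\[
\partial_IEg_x(W)=\partial_IE\Big[\Big\{1+\tfrac12\tr\big((\Gamma^W-\Sigma^W)\nabla^2\big)+\frac{\mathcal K(\nabla)}{6\sqrt n}\Big\}g_x(\mathcal W+\bar w)\Big]+O(L^C/n).
\]

Next,
\[
g_x(w)=\chi\big(L(|z|^2-x)\big)+n^{-1/2}Q_1(w)\,\kappa_L(|z|^2-x)+O\big(n^{-1}L^C(1+|w|)^C\big),
\]
and the first $k+3$ derivatives of the remainder obey the same bound. Insert this and drop products of two terms of order $n^{-1/2}$. What remains is exactly $\int\partial_IP_n^*(x')\kappa_L(x-x')\,dx'$. The function $x'\mapsto\partial_IP_n^*(x')$ has bounded derivatives of each order on $[s/4,3s]$. On the whole line it is the sum of a bounded function and a function of bounded $L^1$ norm. By the vanishing moments and rapid decay of $\kappa$, the convolution differs negligibly from $\partial_IP_n^*(x)$. This proves \eqref{smooth}.

\step{Step 3: Decomposition of the smoothing error.}
In Steps 3--5 the law of the data is any member of $\mathcal G$.

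Choose a Schwartz function $\omega_0\ge0$, with $\omega_0\ge1$ on $[0,1]$ and Fourier transform supported in $[-2,2]$; a rescaled multiple of $\kappa^2$ will do. Put
\[
\chi_\pm=\chi\pm\sum_{j\in\mathbb Z}a_j\,\omega_0(\cdot-j),\qquad a_j=\sup_{j\le x\le j+1}\ \max_{y=\pm1}|\chi(x)-1\{x>y\}|.
\]
The $a_j$ decrease rapidly. So $\chi_\pm'$ are Schwartz functions with integral one and Fourier transforms supported in $[-2,2]$. Also $\chi_-(x)\le1\{x>1\}$ and $\chi_+(x)\ge1\{x>-1\}$. Let $L\le\Lambda_*\le n^a$. By \eqref{poly}, up to negligible terms, the rejection probability lies between the two numbers $E\chi_\pm(\Lambda_*\{T(W)-s\})$.

Convolve $\chi_\pm(\Lambda_*\,\cdot)$ with the telescoping sum $\kappa_L+\sum_\Lambda(\kappa_{2\Lambda}-\kappa_\Lambda)$, taken over $\Lambda=L,2L,4L,\ldots$ below $2\Lambda_*$. This leaves the function unchanged, so
\begin{equation}\label{dec}
\chi_\pm\big(\Lambda_*(T-s)\big)=\int g_{s+y/\Lambda_*}\,\chi_\pm'(y)\,dy+\sum_\Lambda\phi_\Lambda\big(\Lambda(T-s)\big).
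\end{equation}
Here $\hat\phi_\Lambda(u)=\{\hat\kappa(u/2)-\hat\kappa(u)\}\,\widehat{\chi_\pm'}(u\Lambda/\Lambda_*)/(\ii u)$. This function is supported in $1\le|u|\le4$, and each of its derivatives is uniformly bounded. The first term of \eqref{dec} equals $g_s+O(L/\Lambda_*)$. It remains to bound
\[
\mathcal E_\Lambda=E\,\phi_\Lambda\big(\Lambda\{T(W)-s\}\big).
\]

For a set $\mathcal B$ of indices put $\mathcal N_{\mathcal B}(\xi)=\sum_{i\in\mathcal B}(1-|\varphi_i(\xi)|^2)$, and omit $\mathcal B$ when it contains all indices. If $\tilde X_i$ is the difference of two independent copies of $X_i$, then $1-|\varphi_i|^2=\frac12E|1-\exp(\ii\xi^T\tilde X_i/\sqrt n)|^2$. By Minkowski's inequality, $\mathcal N_{\mathcal B}^{1/2}$ is subadditive. Furthermore,
\begin{equation}\label{N}
\prod_{i\in\mathcal B}|\varphi_i|\le e^{-\mathcal N_{\mathcal B}/2},\qquad
\mathcal N_{\mathcal B}(\xi)\ge\frac1n\sum_{i\in\mathcal B}\operatorname{Var}(\xi^TX_i)-\frac{C|\mathcal B||\xi|^4}{n^2}.
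\end{equation}

\step{Step 4: Frequencies at which the characteristic function is small.}
We show that $\mathcal E_\Lambda$ is negligible in each of three cases:
\begin{itemize}
\item[(a)] $\Lambda\le2M_0\sqrt n$, for a small constant $M_0>0$;
\item[(b)] (NL) holds and $\Lambda\le2M\sqrt n$, for any fixed $M$;
\item[(c)] (CR) holds and $\Lambda\le2n^a$.
\end{itemize}
Let $\omega(w)$ be a cut-off with bounded derivatives that equals one on $\{||z|^2-s|\le s/4,\ |v|\le L\}$ and vanishes outside $\{||z|^2-s|\le s/2,\ |v|\le2L\}$. Inserting $\omega(W)$ changes $\mathcal E_\Lambda$ negligibly, because $\phi_\Lambda$ decays rapidly and $\Lambda\ge L$. So it suffices to treat $E\,\omega(W)e^{\ii uT(W)}$ for $\Lambda\le|u|\le4\Lambda$.

For a small constant $c_0>0$ let
\[
\mathcal C=\{\xi:\ \sqrt s\,|u|\le|\xi_1|\le3\sqrt s\,|u|,\ \ |\xi_2|\le c_0|\xi_1|\}.
\]
On the support of $\omega$ we have $\nabla T=(2z,0)+o(1)$, and the higher derivatives of $T$ are bounded. Hence $|\xi-u\nabla T|\ge c(|u|+|\xi|)$ there, for every $\xi\notin\mathcal C$. By repeated integration by parts, the Fourier transform of $\omega e^{\ii uT}$ is $O(L^C(|u|+|\xi|)^{-j})$ outside $\mathcal C$, for every $j$. Its integral over that region is negligible.

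On $\mathcal C$ the transform is $O(L^C)$, and the volume of $\mathcal C$ is polynomial in $n$. By Fourier inversion and \eqref{N}, it is enough to show that $\mathcal N\ge cL^2$ on $\mathcal C$. If $c_0,c_1$ are small, \eqref{N} gives $\mathcal N(\xi)\ge c|\xi|^2$ for $\xi\in\mathcal C$ with $|\xi|\le c_1\sqrt n$. This settles (a).

For the remaining $\xi\in\mathcal C$ we have $\mathcal N(\xi)\ge cn$. In case (b) this follows from (NL), \eqref{mom} and the bound $|\varphi_i(\xi)-\varphi_i(\xi_1,0)|\le Cc_0M$, once $c_0$ is small enough. In case (c), (CR) and \eqref{mom} give $\mathcal N(j\xi)\ge cn$ for a fixed large integer $j$, and $\mathcal N(j\xi)\le j^2\mathcal N(\xi)$.

\step{Step 5: Higher frequencies without (NL) or (CR).}
We prove that
\begin{equation}\label{curv}
\mathcal E_\Lambda=O\big(L^{4r}\Lambda^{(r-1)/2}n^{-r/2}\big)\qquad\text{for }2M_0\sqrt n\le\Lambda\le2n^{r/(r+1)}.
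\end{equation}
We condition on all observations outside a block, chosen so small that $Q$ is nearly constant on it.

Fix $D\ge\max\{4,1+\deg Q\}$. Put $m=\lceil L^{-2D}n^2/\Lambda^2\rceil$, $\rho=\sqrt{m/n}$ and $\rho_1=L^2\rho$. For small $\eta'$ and large $n$,
\begin{equation}\label{scales}
m\to\infty,\quad L\rho_1\to0,\quad \Lambda\rho_1^2\ge1,\quad L^Dn^{-1/2}=o(\rho_1),\quad \Lambda n^{-1/2}\rho=O(L^{-D}).
\end{equation}
The average of the covariance matrices of the $z_i$ over a random set of $m$ indices is within $O(m^{-1/2})$ of the overall average, in root mean square. So there is a set $\mathcal B$ of size $m$ over which this average is $\Sigma+o(1)$. The same holds for its complement, since $m=o(n)$.

Write $W=W'+W''$, where $W'$ is the contribution of $\mathcal B$, and let $Z'$ and $y=Z''$ be the first blocks. All moments of $W'/\rho$ and $W''$ are bounded. We may therefore restrict to $|W'|\le L\rho$ and $|W''|\le L$. On this event, $||y|-\sqrt s|>\rho_1$ implies $\Lambda|T(W)-s|\ge c\Lambda\rho_1\ge c\sqrt\Lambda$, which contributes negligibly. So we may also restrict to
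\[
\mathcal A=\{|W''|\le L,\ \ ||y|-\sqrt s|\le\rho_1\}.
\]

Put $x=s-n^{-1/2}Q(W'')$, so that $x\in[s/2,2s]$ and
\[
\Lambda\{T(W)-s\}=\Lambda(|y+Z'|^2-x)+\Lambda n^{-1/2}\{Q(W)-Q(W'')\}.
\]
By \eqref{scales}, the last term is $O(1/L)$, and it is a polynomial in $W'/\rho$ with bounded coefficients. Expand $\phi_\Lambda$ in this term to an order $l$ with $L^{-l}\le n^{-r}$. Then multiply by
\[
1=e^{-|Z'|^2/\rho_1^2}\sum_{j<l}\frac{|Z'/\rho_1|^{2j}}{j!}+O(L^{-l}),
\]
and drop the restriction on $W'$ at negligible cost. It now suffices to prove the bound \eqref{curv} for finitely many terms
\[
\mathcal T=E\Big[1_{\mathcal A}\,\big|E\{\mathfrak p(W'/\rho)\,g(Z')\mid W''\}\big|\Big],\qquad
g(z)=e^{-|z|^2/\rho_1^2}\,\phi_\Lambda^{(j)}\big(\Lambda(|y+z|^2-x)\big),
\]
where $\mathfrak p$ is a monomial. The inner expectation equals $(2\pi)^{-r}\int\hat g\,\varphi_{\mathfrak p}$, where $\varphi_{\mathfrak p}(\xi)=E\,\mathfrak p(W'/\rho)e^{\ii\xi^TZ'}$ and now $\xi\in\mathbb R^r$. We need three estimates.

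\emph{Location of $\hat g$.} For real $u$ and $\varsigma=\rho_1^{-2}-\ii u$,
\begin{equation}\label{gauss}
\int e^{\ii u|y+z|^2-|z|^2/\rho_1^2-\ii\xi^Tz}\,dz=e^{\ii u|y|^2}(\pi/\varsigma)^{r/2}\exp\{-|\xi-2uy|^2/(4\varsigma)\}.
\end{equation}
The transform $\hat g$ is an integral of \eqref{gauss} over $\Lambda\le|u|\le4\Lambda$, against a measure of bounded variation. In this range $\operatorname{Re}(1/\varsigma)\ge1/(17\Lambda^2\rho_1^2)$. Hence $|\hat g|$ has a negligible integral outside the set where $|\xi-2uy|\le L\Lambda\rho_1$ for some such $u$. On $\mathcal A$, every $\xi$ in that set satisfies $|\xi|\le C\Lambda$, and $y$ lies within $2L\rho_1$ of one of the two points $\pm\sqrt s\,\xi/|\xi|$. For fixed $\xi$, this last event has probability $O((L\rho_1)^r)$. Indeed, (I3) applies, because $|Ee^{\ii\xi^TZ''}|\le e^{-c|\xi|^2}$ for $|\xi|\le c_1\sqrt n$ by \eqref{N}.

\emph{Size of $\hat g$.} Let $g^0(z)=\phi_\Lambda^{(j)}(\Lambda(|z|^2-x))$. Multiplication by the Gaussian factor convolves the Fourier transform with a probability density, so $\sup|\hat g|\le\sup|\hat g^0|$. Put $y=0$ and let $\rho_1\to\infty$ in \eqref{gauss}. This shows that $\hat g^0(\xi)$ is $\Lambda^{-r/2}$ times an oscillatory integral over $1\le|u|\le4$, with amplitude bounded in $C^1$ and phase
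\[
\Psi(u)=u\Lambda x+|\xi|^2/(4u\Lambda).
\]
If $|\xi|^2\le x\Lambda^2$, then $\Psi'\ge3x\Lambda/4$, and $\Psi'$ is monotone on each of the two intervals. Otherwise $|\Psi''|\ge x\Lambda/128$. By (I2), $\sup|\hat g|\le C\Lambda^{-(r+1)/2}$.

\emph{Integral of $|\varphi_{\mathfrak p}|$.} The function $\varphi_{\mathfrak p}$ is bounded. When the monomial is expanded, each term involves a bounded number of the $X_i$. Therefore $|\varphi_{\mathfrak p}(\xi)|\le Cm^{C}\exp\{-\mathcal N_{\mathcal B}(\xi,0)/2\}$, which is negligible outside the set $\{\mathcal N_{\mathcal B}(\xi,0)\le L^2\}$. Let $\xi,\xi'$ lie in this set with $|\xi-\xi'|\le c_1\sqrt n$. Subadditivity and \eqref{N} give $c\rho^2|\xi-\xi'|^2\le4L^2$. So the set has measure $O((L/\rho)^r)$ inside every ball of diameter $c_1\sqrt n$. Covering $\{|\xi|\le C\Lambda\}$ by such balls, we get
\[
\int_{|\xi|\le C\Lambda}|\varphi_{\mathfrak p}|\le C(\Lambda/\sqrt n)^r(L/\rho)^r .
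\]

By Fubini's theorem and these three estimates,
\[
\mathcal T\le C\,\Lambda^{-(r+1)/2}(L\rho_1)^r(\Lambda/\sqrt n)^r(L/\rho)^r=CL^{4r}\Lambda^{(r-1)/2}n^{-r/2}.
\]
This proves \eqref{curv}.

\step{Step 6: Conclusion.}
Let $e_n$ be the supremum over $\mathcal G$ of $|P(\text{reject})-Eg_s(W)|$. The integral in \eqref{diff} is a signed sum of $2^k$ expectations under laws in $\mathcal G$. Hence \eqref{smooth} gives
\[
|\partial_I(P_n-P_n^*)|\le2^kn^{k/2}e_n+O(L^C/n).
\]
For (iii), take $a=1+k/2$ and $\Lambda_*=n^a$. Steps 3 and 4(c) give $e_n=O(Ln^{-a})$. For (ii), take $a=1$ and $\Lambda_*=n^{r/(r+1)}$. Steps 3, 4(a) and 5 give $e_n=O(L^Cn^{-r/(r+1)})$. Both claims follow when $\eta'$ is small.

For (i), take $a=1$ and $\Lambda_*=M\sqrt n$, where $M=M_0$ in general and $M$ is arbitrary under (NL). All the $\mathcal E_\Lambda$ are then negligible. By \eqref{diff}, an expectation with $H_i$ in place of $G_i$ equals $(1+n^{-1/2}\partial_{\{i\}})E$ evaluated at $\epsilon_i=0$. So \eqref{smooth} shows that, for every law in $\mathcal G$, the function $x\mapsto Eg_x(W)$ is within $O(L^C/n)$ of a uniformly Lipschitz function on $[s/2,2s]$. Using this in the first term of \eqref{dec} gives $e_n\le C/(M\sqrt n)+o(n^{-1/2})$, with $C$ independent of $M$. This proves (i).
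\end{proof}

Now take $\epsilon_1=\dots=\epsilon_n=\epsilon$, and let $H_i$ be the point mass at $t_i$. Call $\mathbf t=(t_1,\dots,t_n)$ \emph{admissible} if this $H$ lies in $\mathcal H$, and put $b(\mathbf t)=n^{-1}\sum_iz_i(t_i)$. The case $k=0$ gives the following.

\begin{corollary}\label{cor}
Under (B1)--(B4), uniformly in $|\Delta|\le K$, $0\le\epsilon\le K$ and admissible $\mathbf t$,
\[
P_n(\epsilon)=\Pi\big(\delta+\epsilon b(\mathbf t)\big)+O(n^{-1/2}).
\]
\end{corollary}

To compare this with Ghosh and Basu (2018b, Theorem 3.1), let $D_\tau=R\Upsilon^TJ^{-1}n^{-1}\sum_i\psi_i(t_i)$. This is the difference of the influence functions of $\hat\theta$ and $\tilde\theta$. The leading term above equals $P(W_0^TAW_0>s)$, where
\[
W_0\sim N_p\big(R\Upsilon^T\Delta+\epsilon D_\tau,\ \ R\Upsilon^TJ^{-1}\Omega J^{-1}\Upsilon R^T\big).
\]
Their theorem has the mean $\Delta+\epsilon D_\tau$. The projection $R\Upsilon^T$ is needed: if $\upsilon$ is affine and $\Upsilon^T\Delta=0$, then $\theta_n$ satisfies the null hypothesis and produces no drift.

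Define the finite-sample influence functions of order $k$ by
\[
\PIF_n^{(k)}(\mathbf t)=\frac{d^kP_n}{d\epsilon^k}\Big|_{\epsilon=0},\qquad \LIF_n^{(k)}(\mathbf t)=\PIF_n^{(k)}(\mathbf t)\big|_{\Delta=0}.
\]
The PIF and LIF are by definition their limits for $k=1$.

\begin{theorem}\label{IF}
Assume (B1)--(B4), fix $K,\eta>0$, and write
\[
\PIF_n^{(k)}(\mathbf t)=\nabla^k\Pi(\delta)[b(\mathbf t),\dots,b(\mathbf t)]+\mathcal R_{n,k}.
\]
The following hold uniformly in $|\Delta|\le K$ and admissible $\mathbf t$.
\begin{itemize}
\item[(i)] If $r\ge2$, then $\mathcal R_{n,1}=O(n^{-(r-1)/(2r+2)+\eta})$. If $r=1$, then $\mathcal R_{n,1}=O(1)$, and $\mathcal R_{n,1}\to0$ under (NL).
\item[(ii)] Under (CR), $\mathcal R_{n,k}=O(n^{-1/2})$ for every $k$ and $r$.
\item[(iii)] Over those $\mathbf t$ with $n^{-1}\sum_i1/F_i(\{t_i\})\le K$, we have $\mathcal R_{n,k}\to0$ for every $k$ and $r$.
\item[(iv)] Under (CR), replacing the single observation $Y_i$ by $t_i$ changes the rejection probability at $\theta_0$ by $\ell_i(t_i)/n+O(n^{-3/2+\eta})$, uniformly in $i$, where
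\[
\ell_i(t)=\tfrac12\tr\big[\{z_i(t)z_i(t)^T-E_0z_iz_i^T\}\nabla^2\Pi(0)\big]+\nabla\lambda(0)^TX_i(t).
\]
Consequently $\LIF_n^{(1)}(\mathbf t)=n^{-3/2}\sum_i\ell_i(t_i)+O(n^{-1+\eta})$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $P_n$ is affine in each $\epsilon_i$. So $\PIF_n^{(k)}$ is $n^{-k}$ times the sum of $\partial_IP_n(0)$ over ordered $k$-tuples of distinct indices. Insert Theorem \ref{main} and \eqref{lead}. Adding the tuples with repeated indices changes the leading term by $O(1/n)$. This proves (i) and (ii).

In (iii), the polynomial $P_n(\epsilon)$ is the integral, over the rejection region and under $\prod_iF_i$, of
\[
\prod_i\Big[1+\frac{\epsilon}{\sqrt n}\Big(\frac{1\{Y_i=t_i\}}{F_i(\{t_i\})}-1\Big)\Big].
\]
By the Cauchy--Schwarz inequality, $|P_n(\epsilon)|^2\le e^{K|\epsilon|^2}$ for all complex $\epsilon$. The functions $\Pi(\delta+\epsilon b(\mathbf t))$ are also entire and locally uniformly bounded. By Corollary \ref{cor}, the differences tend to zero on $[0,K]$ along any sequence of choices of $(\Delta,\mathbf t)$. By Vitali's theorem, so do all their derivatives at zero.

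In (iv), the change equals $n^{-1/2}\partial_{\{i\}}P_n(0)$ by \eqref{diff}. At $\Delta=0$ and $\epsilon=0$ we have $\bar w=0$ and $\Gamma=\Sigma$. Also $\nabla\Pi(0)=0$, since $\Pi$ is even. Differentiating \eqref{Pstar} gives $\partial_{\{i\}}P_n^*(0)=n^{-1/2}\ell_i(t_i)$, and Theorem \ref{main}(iii) completes the proof.
\end{proof}

When the envelopes are bounded, part (i) shows that the finite-sample PIF is bounded uniformly in $n$ and $\mathbf t$, for every $r$. This confirms the qualitative conclusion of Ghosh and Basu (2018b). Part (ii) gives $\LIF_n^{(2)}=b(\mathbf t)^T\nabla^2\Pi(0)b(\mathbf t)+O(n^{-1/2})$. This is the finite-sample counterpart of the quadratic term that Heritier and Ronchetti (1994) found in the limiting level.

\section{Application: General Linear Hypothesis in Normal Linear Regression}

Let $Y_i\sim N(x_i^T\beta,\sigma^2)$, with $\theta=(\beta,\sigma)$ in a compact convex set on which $\sigma>0$. Assume that the rows $x_i^T$ of the design matrix $\mathbf X$ are bounded, and that the smallest eigenvalue of $\mathbf X^T\mathbf X/n$ is bounded away from zero. We test $\mathbf L^T\beta=l_0$, where $\mathbf L$ has $r$ independent columns and $\sigma$ is unknown. Let $(h_{ij})$ be the matrix of the orthogonal projection onto the column space of $\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf L$. Put
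\begin{gather*}
\psi(e)=e\exp(-\tau e^2/2),\qquad \mu=(1+\tau)^{-3/2},\qquad \nu^2=(1+2\tau)^{-3/2},\\
\mathit{CV}(e)=1+\frac{\psi(e)^2}{\nu^2}-\frac{2\psi'(e)}{\mu},\qquad
\mathit{IF}_\sigma(e)=\frac{(1+\tau)^{5/2}}{2+\tau^2}\big\{(e^2-1)\exp(-\tau e^2/2)+\tau\mu\big\}.
\end{gather*}
Here $\mu=E\psi'$ and $\nu^2=E\psi^2$ under the standard normal law. The function $\mathit{CV}$ is the standardized change-of-variance function of Hampel et al.\ (1986), and $\mathit{IF}_\sigma$ is the influence function of $\hat\sigma/\sigma_0$.

Let $c_\alpha$ be the upper $\alpha$ point of $\chi_r^2$. Let $q_j(\cdot\,;\vartheta)$ be the $\chi^2_j$ density with non-centrality $\vartheta$, and put $q_j=q_j(\cdot\,;0)$. We use the estimated critical value given by
\[
s_n(\theta)=c_\alpha\zeta\sigma^{-\gamma},\qquad \zeta=(2\pi)^{-\gamma/2}(1+\gamma)^{-1/2}\nu^2/\mu^2 .
\]

\begin{theorem}\label{reg}
Conditions (B1)--(B4) and (CR) hold in this model. Let $\Delta_\beta$ be the $\beta$-part of $\Delta$, and put
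\[
e_i=\frac{t_i-x_i^T\beta_0}{\sigma_0},\qquad u_i=\frac{\mu}{\nu\sigma_0}\sum_jh_{ij}x_j^T\Delta_\beta,\qquad \vartheta=\frac1n\sum_iu_i^2 .
\]
Then
\begin{align*}
\PIF_n^{(1)}(\mathbf t)&=\frac{2q_{r+2}(c_\alpha;\vartheta)}{n\nu}\sum_iu_i\psi(e_i)+O(n^{-1/2}),\\
\LIF_n^{(2)}(\mathbf t)&=\frac{2q_{r+2}(c_\alpha)}{n\nu^2}\sum_{i,j}h_{ij}\psi(e_i)\psi(e_j)+O(n^{-1/2}).
\end{align*}
For every $\eta>0$, replacing $Y_i$ by $t_i$ changes the rejection probability at $\theta_0$ by
\begin{equation}\label{one}
q_{r+2}(c_\alpha)\Big[h_{ii}\,\mathit{CV}(e_i)-\frac rn\Big\{2+\frac{6\tau^2}{(1+\tau)(1+2\tau)}\Big\}\mathit{IF}_\sigma(e_i)\Big]+O(n^{-3/2+\eta}).
\end{equation}
The remainders are uniform over all $\mathbf t\in\mathbb R^n$ if $\tau>0$, and over bounded $e_i$ if $\tau=0$.
\end{theorem}

\begin{proof}
Each derivative of $V_i$ is a bounded term plus a polynomial in the standardized residual $e$ times $\exp(-\tau e^2/2)$. This gives (B1), with bounded envelopes when $\tau>0$. Condition (B2) and the smoothness in (B3) follow from the closed forms of the Hellinger distance and of $d_\gamma$ between normal laws. Each of $J,\Omega,A$ is block diagonal, with a positive multiple of $\mathbf X^T\mathbf X/n$ and a positive constant as blocks.

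The design conditions imply that, for every vector $u$, a fixed positive fraction of the indices satisfy $|x_i^Tu|\ge c|u|$. Together with compactness, this gives (B4). It also gives (CR), as follows. We have $\xi_1^Tz_i=(x_i^Tu)\psi(e)$ for a vector $u$ with $|u|$ comparable to $|\xi_1|$. On a small interval around $e=0$ we have $\psi'\ge1/2$, and $v_i$ has a bounded derivative. Take $\xi$ in a narrow cone and $i$ in the fraction above. Then the derivative of $e\mapsto\xi^TX_i/|\xi_1|$ on this interval has modulus between two positive constants. So the law of $\xi^TX_i/|\xi_1|$ dominates a fixed multiple of the uniform law on an interval of fixed length. Hence $|E_0e^{\ii\xi^TX_i}|\le1-c$ for large $|\xi_1|$.

For the calculation, a linear change of parameters and of scale lets us assume that $\mathbf X^T\mathbf X/n$ is the identity, $\beta_0=0$ and $\sigma_0=1$. We may also assume that $H_0$ is $\beta^{(1)}=0$, where $(1)$ marks the first $r$ coordinates. Divide both sides of \eqref{test} by $\zeta$. Then $z_i=x_i^{(1)}\psi/\nu$, $\Sigma=I_r$, $s=c_\alpha$, $\delta=\mu\Delta_\beta^{(1)}/\nu$ and $nh_{ij}=x_i^{(1)T}x_j^{(1)}$. The derivative of a $\chi_r^2$ tail probability in the non-centrality is the $\chi^2_{r+2}$ density. Thus $\nabla\Pi(z)=2q_{r+2}(c_\alpha;|z|^2)z$, and the first two formulas follow from Theorem \ref{IF}(ii).

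For \eqref{one} we need $Q_1$. Consider the following linear functions of $W$:
\begin{align*}
U_1&=n^{-1/2}\sum_ix_i\psi(Y_i),& U_2&=n^{-1/2}\sum_ix_i\{\psi(Y_i)-Y_i\psi'(Y_i)\},\\
U_3&=n^{-1/2}\sum_ix_ix_i^T\{\psi'(Y_i)/\mu-1\},& U_4&=n^{-1/2}\sum_i\mathit{IF}_\sigma(Y_i).
\end{align*}
To first order, both $\sqrt n(\hat\sigma-1)$ and $\sqrt n(\tilde\sigma-1)$ equal $U_4$. Expand the equation $\sum_ix_i\hat\sigma\psi((Y_i-x_i^T\hat\beta)/\hat\sigma)=0$, using $E\psi''=Ee^2\psi''=0$ and $Ee\psi''=-3\tau\mu/(1+\tau)$. Up to terms of order $1/n$,
\[
\mu\sqrt n\,\hat\beta=U_1+n^{-1/2}U_5,\qquad U_5=-U_3U_1+U_4U_2-\frac{3\tau}{1+\tau}U_4U_1 .
\]
Since $J$ is diagonal, the nuisance components of $\hat\theta-\tilde\theta$ are of order $1/n$. Also, $d_\gamma$ between two normal laws is even in the difference of their means. Hence $S_\gamma/\zeta=\tilde\sigma^{-\gamma-2}n\mu^2|\hat\beta^{(1)}|^2/\nu^2$ up to order $1/n$, and
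\[
Q_1=2Z^TU_5^{(1)}/\nu-(\gamma+2)U_4|Z|^2+\gamma c_\alpha U_4,\qquad Z=U_1^{(1)}/\nu .
\]

The third moments of $z_i$ vanish, so only the second term of $\lambda$ is present. The polynomial $Q_1$ is linear in $(U_3,U_4)$. By parity, this pair is independent of $(U_1,U_2)$ under the law of $\mathcal W$. Therefore
\[
\nabla\lambda(0)^TX_i(t_i)=q_r(c_\alpha)\,E\big(Q_1\bigm||Z|^2=c_\alpha\big),
\]
where $(U_1,U_2)$ is centered normal, $U_3$ is fixed at $x_ix_i^T\{\psi'(e_i)/\mu-1\}$, and $U_4$ is fixed at $\mathit{IF}_\sigma(e_i)$. We have
\[
E(U_2^{(1)}/\nu\mid Z)=\frac{3\tau}{1+2\tau}Z,\qquad E(ZZ^T\mid|Z|^2=c_\alpha)=\frac{c_\alpha}rI_r,\qquad c_\alpha q_r(c_\alpha)=rq_{r+2}(c_\alpha),
\]
and the remaining coordinates of $U_1$ are independent of $Z$. It follows that
\[
\frac{\nabla\lambda(0)^TX_i(t_i)}{q_{r+2}(c_\alpha)}=-2nh_{ii}\Big\{\frac{\psi'(e_i)}\mu-1\Big\}+r\Big\{\frac{6\tau}{1+2\tau}-\frac{6\tau}{1+\tau}-2\Big\}\mathit{IF}_\sigma(e_i).
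\]
The trace term of $\ell_i(t_i)$ equals $q_{r+2}(c_\alpha)\,nh_{ii}\{\psi(e_i)^2/\nu^2-1\}$. Adding the two terms and applying Theorem \ref{IF}(iv) gives \eqref{one}.
\end{proof}

\noindent\textit{Example 4.1 [One outlier under the null hypothesis]:}\\
For the LRT ($\tau=\gamma=0$), the leading term of \eqref{one} is
\[
q_{r+2}(c_\alpha)\,(h_{ii}-r/n)\,(e_i^2-1).
\]
It is unbounded in $e_i$ unless the leverage $h_{ii}$ equals its average $r/n$. This agrees with the finding of Box and Watson (1962) that the design governs the sensitivity of the $F$-test to non-normality. For $\tau>0$ the leading term is bounded. For instance, with $r=1$, $\alpha=0.05$ and $\tau=1/2$, it tends to about $0.115\,\{h_{ii}-5/(6n)\}$ as $|e_i|\to\infty$. The limiting LIF is zero for both tests.

\section{Illustration: A Discrete Model}

We now show that (NL) and (CR) cannot be dropped from Theorem \ref{IF}. Let $p>r$, and take the sample space $\{-1,1\}^p\cup\{0\}$. The dominating measure is the uniform probability on the cube plus a unit mass at $0$. On $\Theta=\{\sum_j|\theta_j|\le1/4\}$ put
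\[
f_i(y;\theta)=1-2^{-n}+\theta^Ty\quad(y\ne0),\qquad f_i(0;\theta)=2^{-n}.
\]
The number $2^{-n}$ only keeps $0$ in the support. Replacing it by zero gives an i.i.d.\ model with the same conclusions.

We test that the first $r$ coordinates of $\theta$ vanish, with $\theta_0=0$, $\tau=\gamma=1$ and $s_n=2x$, where $x=c_\alpha$. Up to a term free of $\theta$, we have $V_i=|\theta|^2/2-\theta^Ty$. Also $\bar d_1(\theta,\theta')=|\theta-\theta'|^2$. So (B1)--(B4) hold with bounded envelopes, and the asymptotic level is $\alpha$. Take all $t_i=0$. Then $X_i(t_i)=0$, so the limiting level does not depend on $\epsilon$, and $\ell_i(t_i)\to-rq_{r+2}(x)$.

\begin{theorem}\label{counter}
In this model the following hold.
\begin{itemize}
\item[(i)] If $r=1$, then for every $\alpha\in(0,1)$,
\[
\LIF_n^{(1)}=(-1)^{n+\lfloor\sqrt{nx}\rfloor}\sqrt{2/\pi}\;e^{-x/2}+o(1).
\]
In particular, the LIF does not exist.
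\item[(ii)] Let $r\ge1$ be arbitrary. For all $\alpha$ outside a set of first category, and hence for a dense set of levels, $\LIF_n^{(k)}\not\to0$ for every $k\ge2$, and $\sqrt n\,\LIF_n^{(1)}\not\to-rq_{r+2}(x)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Xi_m$ be the sum of $m$ independent uniform vectors on $\{-1,1\}^r$. Suppose that $j\le k$ observations are replaced by $0$. Outside an exponentially unlikely event, no other observation is $0$, $\hat\theta$ is the sample mean, and $S_1=2|\Xi_{n-j}|^2/n$. By \eqref{diff}, $\LIF_n^{(k)}$ differs negligibly from
\[
u_{n,k}(x)=\frac{n!}{n^{k/2}(n-k)!}\sum_{j=0}^k(-1)^{k-j}\binom kjP(|\Xi_{n-j}|^2>nx).
\]

For (i), put $l=\lfloor\sqrt{nx}\rfloor$. Conditioning on the first $n-1$ summands gives
\[
u_{n,1}(x)=\sqrt n\,\{P(\Xi_{n-1}=l+1)-P(\Xi_{n-1}=l)\}.
\]
By parity, exactly one of these probabilities is non-zero. The de Moivre--Laplace local limit theorem now gives the formula. The sign changes infinitely often, because $l$ stays constant over long runs of $n$.

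For (ii), restrict $x$ to a compact subinterval of $(0,\infty)$. If $m$ is odd, then $|\Xi_m|^2\equiv r\pmod8$. On $4\mathbb Z^r$ the squared norm is $0$ modulo $8$, and on $(2,0,\dots,0)+4\mathbb Z^r$ it is $4$ modulo $8$. Choose one of these two sets on which it differs from $r$ modulo $8$.

Let $\mathcal I$ be an open subinterval, and let $n$ be even and large. The chosen set has at least $c|\mathcal I|n^{r/2}$ points $y$ with $|y|^2\in n\mathcal I$. By the local limit theorem, each has $P(\Xi_n=y)\ge cn^{-r/2}$. Their squared norms take at most $n|\mathcal I|+1$ values. So $|\Xi_n|^2$ has an atom of mass at least $c/n$ at one of these values, with $c$ independent of $\mathcal I$. At this value only the terms of $u_{n,k}$ with even $j$ jump, and they all have the same sign. Hence $u_{n,k}$ has a jump of size at least $c_kn^{k/2-1}$ inside $\mathcal I$, where $c_k>0$ does not depend on $\mathcal I$.

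Let $k\ge2$. Each $u_{n,k}$ is a step function, so for every $n_0$ the set
\[
\{x:\ |u_{n,k}(x)|\le c_k/3\ \text{ for all }n\ge n_0\}
\]
is nowhere dense. The union of these sets contains every $x$ with $u_{n,k}(x)\to0$. The same argument applies to $\sqrt n\,u_{n,1}(x)+rq_{r+2}(x)$, since adding a continuous function does not change the jumps. A countable union over $k$ and over compact intervals, together with Baire's theorem, completes the proof.
\end{proof}

\section{Discussions}

Theorems \ref{IF} and \ref{counter} settle the interchange problem over the class (B1)--(B4). For $k\ge1$, differentiating the limiting power $k$ times gives the correct influence function in all such models exactly when $k=1$ and $r\ge2$. Under (CR) it does so for all $k$ and $r$, and the effect of each single observation on the level has an explicit leading term. We do not claim that the exponent in Theorem \ref{IF}(i) is the best possible. Its optimal value, and extensions to a growing number of parameters, are not addressed here.

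\appendix
\section{Notations and Standard Inequalities}

We write $\hat g(\xi)=\int g(w)e^{-\ii\xi^Tw}dw$, and $\nabla^kg[a_1,\dots,a_k]$ for the $k$-th derivative as a multilinear form. The letters $c$ and $C$ denote positive constants that may change from line to line.

\medskip\noindent\textit{Local coordinates.} The map
\[
\theta\mapsto\theta+\Upsilon(\Upsilon^T\Upsilon)^{-1}\{\upsilon(\theta)-\Upsilon^T(\theta-\theta_0)\}
\]
fixes $\theta_0$ and has the identity as derivative there. Near $\theta_0$ it carries $\Theta_0$ onto $\{\Upsilon^T(\theta-\theta_0)=0\}$. It leaves the test and $\psi_i,J,\Omega,A$ unchanged. The derivatives of $V_i$ at $\theta_0$ in the new coordinates are fixed linear combinations of the old ones.

\medskip\noindent\textit{The polynomial $Q_1$.} In these coordinates, $U=-\sqrt n\,\nabla\bar V(\theta_0)$ and $U^{(2)}=\sqrt n\{\nabla^2\bar V(\theta_0)-J\}$ are linear functions of $W$. Put
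\[
h_1=J^{-1}U,\qquad h_0=\tilde JU,\qquad \mathfrak q_0(h)=U^{(2)}h+\tfrac12E_0\nabla^3\bar V(\theta_0)[h,h,\cdot\,],
\]
where $\tilde J=J^{-1}-R\Upsilon^TJ^{-1}$, and let $\mathbf h=(h_1,h_0)$. Then
\[
Q_1=\tfrac13\nabla^3\bar d_\gamma(\theta_0,\theta_0)[\mathbf h,\mathbf h,\mathbf h]
-2(h_1-h_0)^TA\{J^{-1}\mathfrak q_0(h_1)-\tilde J\mathfrak q_0(h_0)\}-\nabla s_n(\theta_0)^Th_0 .
\]
In particular, $P_n^*$ does not depend on $N$.

\medskip\noindent\textit{Inequalities.}
\begin{itemize}
\item[(I1)] (Marcinkiewicz--Zygmund.) For independent centered variables $\xi_1,\dots,\xi_m$ and $q\ge2$, we have $E|m^{-1/2}\sum_i\xi_i|^q\le C_q\max_iE|\xi_i|^q$.
\item[(I2)] (van der Corput; Stein, 1993, Chapter VIII.) Let $\Lambda\ge1$, and let $\Psi$ be real and smooth on an interval. Suppose that $|\Psi''|\ge\Lambda$, or that $\Psi'$ is monotone and $|\Psi'|\ge\Lambda$. Then $|\int e^{\ii\Psi}g|\le C\Lambda^{-1/2}(\sup|g|+\int|g'|)$ on that interval, for every $C^1$ function $g$.
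\item[(I3)] (Esseen, 1966.) For a random vector $Z$ in $\mathbb R^r$ and $t>0$,
\[
\sup_yP(|Z-y|\le t)\le C_rt^r\int_{|\xi|\le1/t}|Ee^{\ii\xi^TZ}|\,d\xi .
\]
\end{itemize}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. \textit{Biometrika} 85, 549--559.

Bhattacharya, R.N., Ghosh, J.K. (1978). On the validity of the formal Edgeworth expansion. \textit{Ann. Statist.} 6, 434--451.

Box, G.E.P., Watson, G.S. (1962). Robustness to non-normality of regression tests. \textit{Biometrika} 49, 93--106.

Chandra, T.K., Ghosh, J.K. (1979). Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \textit{Sankhy\=a A} 41, 22--47.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. \textit{Acta Math.} 77, 1--125.

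Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. \textit{Z. Wahrsch. Verw. Gebiete} 5, 210--216.

Field, C.A., Ronchetti, E. (1985). A tail area influence function and its application to testing. \textit{Sequential Anal.} 4, 19--41.

Ghosh, A., Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. \textit{Electron. J. Stat.} 7, 2420--2456.

Ghosh, A., Basu, A. (2018a). Robust bounded influence tests for independent non-homogeneous observations. \textit{Statist. Sinica} 28, 1133--1155.

Ghosh, A., Basu, A. (2018b). Power and level robustness of a composite hypothesis testing under independent non-homogeneous data. arXiv:1810.00552.

Ghosh, A., Mandal, A., Mart\'in, N., Pardo, L. (2016). Influence analysis of robust Wald-type tests. \textit{J. Multivariate Anal.} 147, 102--126.

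Hampel, F.R., Ronchetti, E., Rousseeuw, P.J., Stahel, W.A. (1986). \textit{Robust Statistics: The Approach Based on Influence Functions}. Wiley.

Heritier, S., Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. \textit{J. Amer. Statist. Assoc.} 89, 897--904.

Pyne, A. (2026). Robust nonparametric two-sample tests via mutual information using extended Bregman divergence. arXiv:2602.04010.

Rieder, H. (1978). A robust asymptotic testing model. \textit{Ann. Statist.} 6, 1080--1094.

Ruckdeschel, P. (2010). Higher order expansion for the MSE of M-estimators on shrinking neighborhoods. arXiv:1006.0037.

Stein, E.M. (1993). \textit{Harmonic Analysis}. Princeton University Press.

Ulyanov, V.V., Zubov, V.N. (2009). Refinement on the convergence of one family of goodness-of-fit statistics to chi-squared distribution. \textit{Hiroshima Math. J.} 39, 133--161.

V\'i\v{s}ek, J.\'A. (1983). On second order efficiency of a robust test and approximations of its error probabilities. \textit{Kybernetika} 19, 387--407.

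V\'i\v{s}ek, J.\'A. (1986). Influence of contamination level deviations on the test error probabilities. \textit{Kybernetika} 22, no.~6.

\endgroup
\end{document}
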